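\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Worst Case of a Tail Risk Level Transition and a Sharp Inequality Between $L_p$-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tail Risk Equivalent Level Transition (TRELT) of \citet{ZH} replaces an $L_q$-quantile by an $L_p$-quantile, $p>q$, and multiplies the tail probability by a coefficient $c$ that leaves the capital unchanged. This coefficient depends on the loss distribution, whereas a capital rule has to fix it in advance. We ask how much capital can be lost when a fixed $c$ meets an arbitrary distribution. The answer is an inequality of Carleman type. For every nonnegative loss and every range of levels, the geometric mean of the ratio of new to old capital is at least an explicit constant $\lambda_c$, up to a boundary term that does not depend on the distribution. The constant is optimal, and it is about $0.757$ when Value-at-Risk is replaced by the expectile at the same level. Among losses unbounded above, the upper limit of the ratio equals $\lambda_c$ exactly when the tail is regularly varying with one particular index. The accumulated excess over $\lambda_c$ is finite exactly when the error of the corresponding Pareto extrapolation is square integrable. We also find the worst case over a finite range of levels, with its sharp correction term, and all unbounded losses for which the ratio has a finite limit.
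\end{abstract}

\section{Introduction}

When one risk measure replaces another in a capital rule, the confidence level is usually adjusted as well. A familiar case is the move in \citet{BCBS} from Value-at-Risk (VaR) at level $0.99$ to Expected Shortfall (ES) at level $0.975$, which multiplies the tail probability by $2.5$ for every bank. \citet{LW} introduced PELVE, the multiplier that would keep the capital of a given loss unchanged. \citet{ALW} studied the construction of distributions with a prescribed PELVE.

\citet{ZH} developed the corresponding notion for the $L_p$-quantiles of \citet{Chen}. Let $X$ be a loss with distribution function $F$, survival function $\overline F$ and $\E|X|^{p-1}<\infty$. For $p>1$, its $L_p$-quantile $\theta_p(\tau)$ at level $\tau\in(0,1)$ is the unique solution $x$ of
\begin{equation}\label{eq:def}
\tau\,\E(X-x)_+^{p-1}=(1-\tau)\,\E(x-X)_+^{p-1}.
\end{equation}
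The case $p=2$ is the expectile, and $\theta_1(\tau)=\inf\{x:F(x)\ge\tau\}$ is VaR. For $p>q\ge1$, the coefficient of TRELT is the number $\Pi_{p,q}(\varepsilon)$ such that
\[
\theta_p\bigl(1-\Pi_{p,q}(\varepsilon)\varepsilon\bigr)=\theta_q(1-\varepsilon).
\]
We allow it to take any positive value. Suppose that $\overline F$ is regularly varying with extreme value index $\gamma\in(0,1/(p-1))$, that is,
\begin{equation}\label{eq:rv}
\lim_{x\to\infty}\overline F(xy)/\overline F(x)=y^{-1/\gamma}\quad\text{for all }y>1.
\end{equation}
Building on \citet{DGS}, \citet{ZH} showed that, as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:known}
\Pi_{p,q}(\varepsilon)\to\ell(\gamma):=\frac{B(p,\gamma^{-1}-p+1)}{B(q,\gamma^{-1}-q+1)},
\qquad
\frac{\theta_p(1-\varepsilon)}{\theta_q(1-\varepsilon)}\to\ell(\gamma)^\gamma,
\end{equation}
where $B$ is the Beta function. For the expectile and VaR, see also \citet{BKMR} and \citet{BD}.

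A rule must use the same coefficient $c$ for all portfolios. Their tails need not satisfy \eqref{eq:rv}: losses can be capped, or concentrated on a few values. This raises the question of the present paper. \emph{If $\theta_q(1-\varepsilon)$ is replaced by $\theta_p(1-c\varepsilon)$ with $c$ fixed, how much capital can be lost throughout the tail, and which distributions lose the most?} Under \eqref{eq:rv}, the ratio of new to old capital tends to $(\ell(\gamma)/c)^\gamma$. The worst limit within that class is therefore
\begin{equation}\label{eq:lambda}
\lambda_c=\min_{0<\gamma<1/(p-1)}\bigl(\ell(\gamma)/c\bigr)^\gamma .
\end{equation}
At a single level, a two-point distribution can do much worse (Example \ref{ex:1}).

Our main contribution is to show that this advantage cannot be maintained. The integral over levels of the logarithm of the capital ratio falls short of the value given by $\lambda_c$ by at most a constant, uniformly over all nonnegative losses and all ranges of levels. We then describe the extremal distributions. Here regular variation is a conclusion, and it follows from a one-sided bound on the ratio. Further contributions are a converse to \eqref{eq:known} and a two-term expansion of the worst case between an intermediate and an extreme level.

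The closest comparisons that we know are of two kinds. The limits \eqref{eq:known} assume the form of the tail. Distribution-free bounds, such as those between expectiles and ES in \citet{TD}, are pointwise in the level. Our methods have several classical sources. Integrating Jensen's inequality is a standard route to Carleman's inequality, see \citet{Carleson}, and \citet{Li} used a similar averaging for delay equations. Indeed, for $(p,q)=(2,1)$, the bare statement that the upper limit of the ratio is at least $\lambda_c$ can be reduced to the classical $1/e$ criterion for delay inequalities \citep{GL}. The derivation of regular variation from convolution inequalities goes back to \citet{DS}. Our finite-range correction has the form found by \citet{dB} for finite sections of Carleman's inequality, and we obtain it from a damped sine profile like that of \citet{BrD}.

Section \ref{sec:2} gives the inequality. Section \ref{sec:3} treats the extremal tails and the converse to \eqref{eq:known}, and Section \ref{sec:4} treats finite ranges of levels. Section \ref{sec:5} concludes. Auxiliary results are in Appendix \ref{app:A}, and the theorems are proved in Appendix \ref{app:B}.

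\section{A Sharp Lower Bound for the Capital Ratio}\label{sec:2}

Fix $p>q\ge1$ and $c>0$. The following condition is in force throughout.

\begin{assumption}\label{as:mom}
$X$ is not almost surely constant, and $\E|X|^{p-1}<\infty$.
\end{assumption}

We index levels by their log-odds $z\in\R$, writing $\tau(z)=1/(1+e^{-z})$. Whenever $\theta_q(\tau(z))>0$, define the \emph{capital ratio}
\begin{equation}\label{eq:R}
R_c(z)=\frac{\theta_p(\tau(z-\log c))}{\theta_q(\tau(z))}.
\end{equation}
Thus $c$ multiplies the tail odds $\varepsilon/(1-\varepsilon)$, where $1-\varepsilon=\tau(z)$. This makes the transition meaningful at all levels. The new level is $1-c\varepsilon+O(\varepsilon^2)$, and it is exactly $1-\varepsilon$ when $c=1$.

To describe the minimum in \eqref{eq:lambda}, put
\[
\Lambda(s)=\log\ell(1/s)=\log\frac{\Gamma(p)\Gamma(s-p+1)}{\Gamma(q)\Gamma(s-q+1)},\qquad s>p-1.
\]
This function is strictly convex and decreases from $+\infty$ to $-\infty$, with $s\Lambda'(s)\to q-p$ as $s\to\infty$. Hence $\Lambda(s)-s\Lambda'(s)$, whose derivative is $-s\Lambda''(s)$, also decreases from $+\infty$ to $-\infty$. Define $\alpha>p-1$, $m>0$ and $\sigma^2>0$ by
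\begin{equation}\label{eq:alpha}
\Lambda(\alpha)-\alpha\Lambda'(\alpha)=\log c,\qquad m=-\Lambda'(\alpha),\qquad \sigma^2=\Lambda''(\alpha).
\end{equation}
Convexity gives
\begin{equation}\label{eq:tangent}
\Lambda(s)+ms\ge\log c,\quad\text{with equality only at }s=\alpha .
\end{equation}
It follows that $\lambda_c=e^{-m}$, and that $\gamma_c=1/\alpha$ is the unique minimizer in \eqref{eq:lambda}.

Let $Y$ be a random variable such that $e^{-Y}$ has the Beta distribution with parameters $\alpha-p+1$ and $p-q$. Its mean is $m$ and its variance is $\sigma^2$. Set
\begin{equation}\label{eq:C0}
\varrho(y)=-\log\PP(Y<y)+\alpha\bigl(m-\E[Y\mid Y<y]\bigr),\qquad C_0=\int_0^\infty\varrho(y)\,dy .
\end{equation}
The function $\varrho$ is nonnegative, has a logarithmic singularity at $0$, and decays exponentially at infinity. So $C_0$ is finite, and it depends only on $p,q,c$.

\begin{theorem}\label{th:main}
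Suppose $X\ge0$ satisfies Assumption \ref{as:mom}. Then, for all $z_1<z_2$ with $\theta_q(\tau(z_1))>0$,
\begin{equation}\label{eq:main}
\int_{z_1}^{z_2}\log\frac{R_c(z)}{\lambda_c}\,dz\ \ge\ -C_0 .
\end{equation}
If $\lambda_c$ is replaced by a larger number, the statement fails for every finite value of $C_0$.
\end{theorem}

In other words, the geometric mean of $R_c$ over a range of length $Z$ is at least $\lambda_ce^{-C_0/Z}$. The loss may be bounded or discrete. In particular, \eqref{eq:main} holds for the empirical $L_p$- and $L_q$-quantiles of any nonconstant sample of nonnegative losses. There is no corresponding upper bound, since $\ell(\gamma)\to\infty$ as $\gamma\uparrow1/(p-1)$.

As $c$ increases from $0$ to $\infty$, the constant $\lambda_c$ decreases from $1$ to $0$, and $\gamma_c$ increases from $0$ to $1/(p-1)$. Thus no coefficient preserves capital for all distributions, but any fraction smaller than one can be guaranteed in the sense of \eqref{eq:main}.

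\begin{example}[From VaR to the expectile]\label{ex:1}
Let $p=2$ and $q=1$. Then $\Lambda(s)=-\log(s-1)$ and $Y$ is exponential. With $W$ the Lambert function,
\[
m=W(c/e),\qquad \lambda_c=e^{-W(c/e)},\qquad \gamma_c=\frac m{1+m},\qquad C_0=\frac{\pi^2}6\,m(2+m).
\]
For $c=1$ we get $\lambda_1\approx0.757$, $\gamma_1\approx0.218$ and $C_0\approx1.044$. The averaging cannot be dropped. If $X$ is Bernoulli with success probability $\varepsilon_0$, then $\theta_2(1-\varepsilon)/\theta_1(1-\varepsilon)\to1/2$ as $\varepsilon\uparrow\varepsilon_0$.

The largest coefficient with $\lambda_c\ge\lambda$ is $c=e\lambda^{-1}\log(1/\lambda)$. For instance, retaining $95\%$ of the capital requires a coefficient of at most about $0.147$.
\end{example}

\section{Extremal Tails and Limits of the Transition}\label{sec:3}

We now let the level tend to one. In this section the loss may take negative values, and the only further condition is the following.

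\begin{assumption}\label{as:unb}
$\overline F(x)>0$ for all $x\in\R$.
\end{assumption}

Under this assumption, $\theta_p(1-c\varepsilon)/\theta_q(1-\varepsilon)=R_c(z)(1+O(e^{-z}))$ for $1-\varepsilon=\tau(z)$; see Lemma \ref{le:kernel}(d). The three theorems below therefore hold for either form of the ratio.

\subsection{Distributions that attain the bound}

\begin{theorem}\label{th:rigid}
Suppose Assumptions \ref{as:mom} and \ref{as:unb} hold. Then
\[
\limsup_{z\to\infty}R_c(z)\ge\lambda_c ,
\]
with equality if and only if $\overline F$ satisfies \eqref{eq:rv} with $\gamma=\gamma_c$. In that case $R_c(z)\to\lambda_c$.
\end{theorem}

Each $\gamma\in(0,1/(p-1))$ equals $\gamma_c$ for exactly one $c$. Hence each of these classes of regularly varying tails is characterized by a single inequality between two $L_p$-quantiles.

The next result identifies the distributions for which the integral in \eqref{eq:main} stays bounded. Following \citet{Jones}, regard $\theta_q$ as the quantile function of the distribution with survival function
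\[
\overline G_q(x)=\E(X-x)_+^{q-1}\big/\E|X-x|^{q-1}\quad(q>1),\qquad \overline G_1=\overline F .
\]

\begin{theorem}\label{th:sum}
Suppose Assumptions \ref{as:mom} and \ref{as:unb} hold, and let both quantiles in $R_c(z_1)$ be positive. Then
\[
I=\lim_{z_2\to\infty}\int_{z_1}^{z_2}\log\frac{R_c(z)}{\lambda_c}\,dz
\]
exists in $(-\infty,+\infty]$. It is finite if and only if
\begin{equation}\label{eq:L2}
\int_1^\infty\!\!\int_1^e\left(\log\frac{\overline G_q(xy)}{y^{-1/\gamma_c}\,\overline G_q(x)}\right)^2\frac{dy}y\,\frac{dx}x<\infty .
\end{equation}
Condition \eqref{eq:L2} implies \eqref{eq:rv} with $\gamma=\gamma_c$.
\end{theorem}

The logarithm in \eqref{eq:L2} is the error made in extrapolating from $x$ to $xy$ by a Pareto tail with index $\gamma_c$. Errors of opposite signs do not cancel in $I$, so no oscillating tail can accumulate an unbounded advantage over the Pareto tail.

\begin{example}
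Let $q=1$ and $\overline F(x)=x^{-1/\gamma_c}\exp\{\pm(\log x)^\kappa\}$ for large $x$, where $0<\kappa<1$. Then $R_c\to\lambda_c$ in all cases. For either sign, $I$ is finite when $\kappa<1/2$ and equals $+\infty$ when $\kappa\ge1/2$.
\end{example}

\subsection{Distributions for which the transition has a limit}

We extend \eqref{eq:rv} to $\gamma=0$ by reading its right side as $0$. This is rapid variation, which covers the normal, exponential and lognormal distributions.

\begin{theorem}\label{th:conv}
Suppose Assumptions \ref{as:mom} and \ref{as:unb} hold. The following statements are equivalent:
\begin{enumerate}
\item[(a)] for some $c>0$, $R_c(z)$ has a finite limit as $z\to\infty$;
\item[(b)] $\Pi_{p,q}(\varepsilon)$ has a finite limit as $\varepsilon\downarrow0$;
\item[(c)] $\overline F$ satisfies \eqref{eq:rv} for some $\gamma\in[0,1/(p-1))$.
\end{enumerate}
When they hold, $R_c\to(\ell(\gamma)/c)^\gamma$ for every $c$, and $\Pi_{p,q}\to\ell(\gamma)$. For $\gamma=0$ these limits are to be read as $1$ and $0$.
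\end{theorem}

For example, $\theta_p(\tau)/\theta_q(\tau)\to1$ as $\tau\uparrow1$ if and only if \eqref{eq:rv} holds with $\gamma=0$ or $\gamma=1/(p+q-1)$.

The implication from (c) to the other two statements is essentially \eqref{eq:known}. The implication from (b) to (c), for a positive limit, is of the classical Mercerian type studied by \citet{DS}; see \citet[Chapter 5]{BGT}. The new implication is from (a) to (c). There the hypothesis compares the inverses of two tail functions, and the limit need not identify the index: every value in $(\lambda_c,1]$ arises from two values of $\gamma$. The proof has to exclude tails that move back and forth between them.

\section{The Worst Case Over a Finite Range of Levels}\label{sec:4}

A loss can be designed to keep $R_c$ below $\lambda_c$ on a given finite range. To measure how far below, define
\[
V(z_1,z_2)=\inf_X\ \sup_{z_1\le z\le z_2}R_c(z),
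\]
where the infimum is over all $X\ge0$ that satisfy Assumption \ref{as:mom} and $\theta_q(\tau(z_1))>0$. With $Z=z_2-z_1$, Theorem \ref{th:main} gives $\log(V/\lambda_c)\ge-C_0/Z$. The true order is $Z^{-2}$.

\begin{theorem}\label{th:finite}
There is a number $z_*$, depending only on $p,q,c$, such that
\begin{equation}\label{eq:finite}
\log\frac{V(z_1,z_1+Z)}{\lambda_c}=-\frac{\pi^2\alpha\sigma^2}{2Z^2}+O(Z^{-3})\qquad\text{as }Z\to\infty,
\end{equation}
uniformly in $z_1\ge z_*$. The lower bound in \eqref{eq:finite} holds uniformly in $z_1\in\R$.
\end{theorem}

For the range between an intermediate level $1-\varepsilon_n$ and an extreme level $1-\varepsilon_n'$, one may take $Z=\log(\varepsilon_n/\varepsilon_n')$ on the right side of \eqref{eq:finite}. For VaR and the expectile, the constant $\pi^2\alpha\sigma^2/2$ equals $\pi^2m(1+m)/2$, which is about $1.757$ when $c=1$. The proof constructs bounded losses that attain \eqref{eq:finite}. Apart from an atom at zero and a correction near the lower end, their density is a power of $x$ multiplied by one arch of a sine in $\log x$.

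\section{Conclusion}\label{sec:5}

We have determined what a fixed transition coefficient guarantees when nothing is known about the shape of the tail. Over long ranges of levels, the guaranteed fraction of capital is $\lambda_c$, and the worst tails are regularly varying with index $\gamma_c$. A loss tailored to a range of length $Z$ can lower the ratio throughout that range only by a term of order $Z^{-2}$. We have not tried to optimize the boundary constant $C_0$, and its best value remains open.

\appendix
\section{Auxiliary results}\label{app:A}

Write $a=p-1$, $b=q-1$, $r=p-q$ and $\delta=\min(a,1)$. The letter $C$ denotes positive constants that may change from line to line. For $t\in\R$ and $0<j\le a$, put
\[
g_j(t)=\E(Xe^{-t}-1)_+^j,\qquad n_j(t)=\E(1-Xe^{-t})_+^j,
\]
and let $g_0(t)=\overline F(e^t)$ and $n_0(t)=F(e^t)$. We abbreviate $g=g_b$ and $h=g_a$. The tail odds
\[
\Omega_q=g/n_b,\qquad \Omega_p=h/n_a
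\]
are nonincreasing functions with values in $[0,\infty]$. Set $\phi=-\log\Omega_q$ and $\chi=-\log(\Omega_p/c)$.

Let $t_p(z)$ and $t_q(z)$ be the logarithms of the numerator and denominator of \eqref{eq:R}, at levels where both are positive. Then $\log R_c=t_p-t_q$. By \eqref{eq:def} and the definition of $\theta_1$,
\begin{equation}\label{eq:inv}
t_q(z)\le t\iff\phi(t)\ge z,\qquad t_p(z)\le t\iff\chi(t)\ge z .
\end{equation}
Under Assumption \ref{as:unb}, these four functions are eventually finite and tend to infinity. For any $d\in\R$ we then have
\begin{equation}\label{eq:transfer}
\log R_c(z)\le-d\ \text{ for all large }z\iff\chi(t-d)\ge\phi(t)\ \text{ for all large }t .
\end{equation}
To see this, take $z=\phi(t)$ in one direction and $t=t_q(z)$ in the other. By symmetry, \eqref{eq:transfer} also holds with both inequalities reversed.

Define
\[
k(u)=\frac{e^{au}(1-e^{-u})^{r-1}}{B(q,r)}\quad(u>0),\qquad \K f(t)=\int_0^\infty k(u)f(t+u)\,du .
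\]
The Beta integral gives $\int_0^\infty k(u)e^{-su}du=e^{\Lambda(s)}$ for $s>a$, and the integral diverges for $s\le a$. By \eqref{eq:alpha}, the density of $Y$ is $c^{-1}k(u)e^{-\alpha(u-m)}$, so that
\begin{equation}\label{eq:tilt}
c^{-1}\K f(t)=\E\bigl[e^{\alpha(Y-m)}f(t+Y)\bigr].
\end{equation}

We use the following published results.
\begin{enumerate}
\item[(E1)] Let $\nu\ne0$ be a locally finite, absolutely continuous measure on $\R$, and let $\mathcal S$ be the set of real $s$ with $\int e^{-su}\nu(du)=1$. Every continuous $f\ge0$ satisfying $f(t)=\int f(t+u)\,\nu(du)$ on $\R$ is a nonnegative combination of the functions $e^{-st}$, $s\in\mathcal S$ \citep{Deny}. If $\nu$ is carried by $[0,\infty)$, the same holds for bounded continuous nonnegative solutions on $(0,\infty)$ \citep{LR}.
\item[(E2)] A random walk on $\R$ whose steps have mean zero and a density almost surely visits every nonempty open interval infinitely often \citep{CF}.
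\item[(E3)] If the Fourier transform of $f_1\in L^1(\R)$ has no zeros, $f_2$ is bounded and measurable, and $f_1*f_2=0$, then $f_2=0$ almost everywhere. This is Wiener's theorem; see \citet[Chapter 4]{BGT}.
\end{enumerate}

\begin{lemma}\label{le:kernel}
Under Assumption \ref{as:mom}, the following statements hold.
\begin{enumerate}
\item[(a)] $h=\K g$. If $X\ge0$, then $\Omega_p\ge\K\Omega_q$.
\item[(b)] For $0\le i<j\le a$ and $\eta>0$,
\[
g_i(t)\le C_\eta\, g_j(t-\eta),\qquad g_j(t)\le C\{g_i(t)+g_j(t+1)\},\qquad h(t+\eta)\le e^{-a\eta}h(t).
\]
\item[(c)] Under Assumption \ref{as:unb}, each of $\Omega_q/g$, $\Omega_p/h$ and $\Omega_p/\K\Omega_q$ is $1+O(e^{-\delta t})$ as $t\to\infty$.
\item[(d)] Under Assumption \ref{as:unb}, with $1-\varepsilon=\tau(z)$ and $z\to\infty$,
\[
\log\theta_p(1-c\varepsilon)=t_p(z)+O(e^{-z}),\qquad \Pi_{p,q}(\varepsilon)\sim e^zh(t_q(z)).
\]
\end{enumerate}
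\end{lemma}

\begin{proof}
(a) For $y>1$, the substitution $v=e^u$ gives
\[
\int_0^{\log y}k(u)(ye^{-u}-1)^b\,du=\frac1{B(q,r)}\int_1^y(v-1)^{r-1}(y-v)^b\,dv=(y-1)^a .
\]
Take $y=Xe^{-t}$ and integrate. If $X\ge0$, then $n_a(t)\le n_b(t)\le n_b(t+u)$ for $u\ge0$. Dividing $h(t)=\K g(t)$ by $n_a(t)$ gives the inequality, which is trivial when $n_a(t)=0$.

(b) Each inequality holds pointwise for the integrands, as functions of $y=Xe^{-t}$. For the second one, distinguish $y\le e^2$ from $y>e^2$.

(c) For $0\le j\le a$, the integrand of $n_j$ differs from $1$ by at most $C(|y|^\delta+|y|^a)$. Hence $n_j(t)=1+O(e^{-\delta t})$. Now use (a).

(d) Let $L(t)=\E(e^t-X)_+^a$, so that $L(t)\sim e^{at}$. Restricting to the event $|X|\le e^t/2$ gives $L(t+u)-L(t)\ge ue^{at}/C$ for large $t$ and $0\le u\le1$. Since $\E(X-e^t)_+^a$ is nonincreasing, $\chi(t+u)\ge\chi(t)+u/C$. By \eqref{eq:inv}, $t_p$ is Lipschitz for large $z$. The log-odds of $1-c\varepsilon$ is $z-\log c+O(e^{-z})$, which proves the first claim. The second follows from (c), because the odds of the probability $\Pi_{p,q}(\varepsilon)\varepsilon$ equal $\Omega_p(t_q(z))$.
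\end{proof}

We say that a positive nonincreasing function $f$ \emph{has rate} $s\in(0,\infty]$ if $f(t+u)/f(t)\to e^{-su}$ as $t\to\infty$, for all $u>0$. Thus \eqref{eq:rv} says that $g_0$ has rate $1/\gamma$. Iterating the case $u=1$ gives the Potter bound: for $0<s'<s$, we have $f(t+u)\le Ce^{-s'u}f(t)$ for large $t$ and all $u\ge0$. This bound justifies the uses of dominated convergence in the next proof.

\begin{lemma}\label{le:rate}
Suppose Assumptions \ref{as:mom} and \ref{as:unb} hold, and let $s\in(a,\infty]$. If one of $g_0,g,h$ has rate $s$, then all three do. In that case $R_c$ and $\Pi_{p,q}$ have the limits stated in Theorem \ref{th:conv}, with $\gamma=1/s$.
\end{lemma}

\begin{proof}
For $0<j\le a$ we have $g_j(t)=\int_0^\infty k_j(u)g_0(t+u)\,du$, where $k_j(u)=j(e^u-1)^{j-1}e^u$ has Laplace transform $jB(j,s-j)$.

First let $s<\infty$. If $g_0$ has rate $s$, then $g_j/g_0\to jB(j,s-j)$, so $g_j$ has rate $s$. Conversely, let $g_j$ have rate $s$ and let $t_n\to\infty$. By Helly's theorem, a subsequence of $g_0(t_n+\cdot)/g_j(t_n)$ converges pointwise to a nonincreasing function $f$. Lemma \ref{le:kernel}(b) gives $f(t)\le Ce^{-st}$, and dominated convergence gives $\int k_j(u)f(t+u)\,du=e^{-st}$. The function $\omega\mapsto jB(j,s+i\omega-j)$ has no real zeros. By (E3), $e^{st}f(t)=1/(jB(j,s-j))$ almost everywhere, and hence everywhere by monotonicity. So $g_0/g_j$ has a positive finite limit, and $g_0$ has rate $s$.

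Now let $s=\infty$. If $g_0$ has rate $\infty$, then $g_j=o(g_0)$, and Lemma \ref{le:kernel}(b) gives $g_j(t+\eta)=o(g_0(t+\eta))=o(g_j(t))$. If $g_j$ has rate $\infty$, the second inequality in Lemma \ref{le:kernel}(b) gives $g_j=O(g_0)$. The first then gives $g_0(t+2\eta)\le C_\eta g_j(t+\eta)=o(g_0(t))$.

It remains to find the limits. For finite $s$, the identity $h=\K g$ yields $h/g\to e^{\Lambda(s)}$, so
\begin{equation}\label{eq:shift}
\chi(t+u)-\phi(t)\to su-\Lambda(s)+\log c .
\end{equation}
By \eqref{eq:transfer}, $\log R_c\to(\Lambda(s)-\log c)/s$. Also $e^zg(t_q(z))\to1$ by \eqref{eq:inv}, so $\Pi_{p,q}\to e^{\Lambda(s)}$ by Lemma \ref{le:kernel}(d).

For $s=\infty$ we have $h/g\to0$, while $h(t-2\eta)/g(t)\ge g(t-\eta)/(C_\eta g(t))\to\infty$ for each $\eta>0$. Hence $R_c\to1$ by \eqref{eq:transfer}. Finally, $\Pi_{p,q}\to0$ because $e^zg(t_q(z))\le1+o(1)$.
\end{proof}

\begin{lemma}\label{le:limit}
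Suppose Assumptions \ref{as:mom} and \ref{as:unb} hold, and that $h(t)\le Cg(t+d_0)$ for some $d_0\in\R$ and all large $t$. Let $\mathcal I=\R$ if $d_0>0$, and $\mathcal I=(0,\infty)$ otherwise. Every sequence $t_n\to\infty$ has a subsequence along which
\[
h(t_n+t)/h(t_n)\to h_\infty(t),\qquad g(t_n+t)/h(t_n)\to g_\infty(t)
\]
in $[0,\infty]$, for all $t\in\R$. On $\mathcal I$, the function $h_\infty$ is finite and continuous, $h_\infty=\K g_\infty$, and the first convergence is locally uniform.
\end{lemma}

\begin{proof}
The limits exist by Helly's theorem, and $h_\infty\le1$ on $[0,\infty)$. If $d_0>0$, Lemma \ref{le:kernel}(b) gives $h(t)\le Ch(t+d_0/2)$ for large $t$, so $h_\infty$ is finite on $\R$. By the same lemma, $g_\infty$ is finite on $\mathcal I$ in both cases.

Fix $t\in\mathcal I$. Fatou's lemma gives $\K g_\infty(t)\le h_\infty(t)<\infty$. Since $g_\infty$ is monotone and $k(u)\asymp e^{au}$ for $u\ge1$, we obtain $e^{av}g_\infty(v)\to0$ as $v\to\infty$. The hypothesis then gives $e^{av}h_\infty(v)\to0$. For $u\ge v\ge1$ we have $k(u)\le Ce^{av}k(u-v+1)$, and therefore
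\[
\limsup_{n\to\infty}\int_v^\infty k(u)\frac{g(t_n+t+u)}{h(t_n)}\,du\le Ce^{av}h_\infty(t+v-1).
\]
The right side tends to $0$ as $v\to\infty$. Dominated convergence applies on $[0,v]$, so $h_\infty(t)=\K g_\infty(t)$. This function is continuous on $\mathcal I$ by dominated convergence, since $g_\infty$ is monotone. Pointwise convergence of monotone functions to a continuous limit is locally uniform.
\end{proof}

The next lemma is the main step towards Theorems \ref{th:main} and \ref{th:sum}. It turns an integral over levels into an integral over thresholds, where Jensen's inequality is available. We put $\varrho=0$ on $(-\infty,0]$.

\begin{lemma}\label{le:area}
Let $z_1<z_2$, and let both quantiles in $R_c(z_1)$ be positive. Write $\langle x\rangle=\min(\max(x,z_1),z_2)$ and
\[
Q(t)=\E\langle\phi(t+Y)\rangle-\langle\chi(t)\rangle .
\]
Then $Q$ is integrable and
\begin{equation}\label{eq:area}
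\int_{z_1}^{z_2}\log\frac{R_c(z)}{\lambda_c}\,dz=\int_\R Q(t)\,dt .
\end{equation}
If $\Omega_p(t)\ge e^{-\eta}\K\Omega_q(t)$ at a point $t$, for some $\eta\ge0$, then $Q(t)\ge-\eta-\varrho(t_q(z_2)-t)$.
\end{lemma}

\begin{proof}
By \eqref{eq:inv},
\[
\langle\phi(t+Y)\rangle-\langle\chi(t)\rangle=\int_{z_1}^{z_2}\bigl(\one_{\{t\ge t_q(z)-Y\}}-\one_{\{t\ge t_p(z)\}}\bigr)dz .
\]
The difference of indicators has constant sign in $t$, and its integral over $t$ is $\log R_c(z)+Y$. The functions $t_p,t_q$ are bounded on $[z_1,z_2]$, and $\E Y=-\log\lambda_c$. Fubini's theorem gives \eqref{eq:area}.

Let $y=t_q(z_2)-t$. If $y\le0$, the first term of $Q(t)$ equals $z_2$, so $Q(t)\ge0$. If $y>0$, put $M=\E[\langle\phi(t+Y)\rangle\mid Y<y]$. On $\{Y<y\}$ we have $\phi(t+Y)<z_2$, and hence $\phi(t+Y)\le\langle\phi(t+Y)\rangle$. By \eqref{eq:tilt} and Jensen's inequality conditional on this event,
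\[
e^{\eta-\chi(t)}\ge\E\bigl[e^{\alpha(Y-m)-\langle\phi(t+Y)\rangle}\one_{\{Y<y\}}\bigr]\ge e^{-\varrho(y)-M}.
\]
Since $M\ge z_1$, it follows that $\langle\chi(t)\rangle\le M+\varrho(y)+\eta$. On $\{Y\ge y\}$ we have $\langle\phi(t+Y)\rangle=z_2\ge M$. So $\E\langle\phi(t+Y)\rangle\ge M$, which completes the proof.
\end{proof}

\begin{lemma}\label{le:gap}
Suppose Assumptions \ref{as:mom} and \ref{as:unb} hold, and let $\phi$ be finite on $[t_0,\infty)$. For $t\ge t_0$ put $w(t)=\phi(t)-\alpha t$ and
\[
J(t)=\E\,w(t+Y)+\log\E\,e^{-w(t+Y)}\in[0,\infty].
\]
Then $\int_{t_0}^\infty J(t)\,dt<\infty$ if and only if \eqref{eq:L2} holds. In that case $g$ has rate $\alpha$.
\end{lemma}

\begin{proof}
The second expectation is finite by \eqref{eq:tilt} and Lemma \ref{le:kernel}(a). We have $\log\overline G_q(e^t)=-\phi(t)-\log(1+\Omega_q(t))$, and $\Omega_q(t)=O(e^{-at})$. So \eqref{eq:L2} is equivalent to
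\begin{equation}\label{eq:L2w}
\int_{t_0}^\infty\!\int_0^1\bigl(w(t+u)-w(t)\bigr)^2du\,dt<\infty .
\end{equation}
We also consider the truncated condition
\begin{equation}\label{eq:L2t}
\int_{t_0}^\infty\!\int_0^1\min\bigl\{(w(t+u)-w(t))^2,1\bigr\}\,du\,dt<\infty .
\end{equation}

\emph{Step 1: consequences of \eqref{eq:L2t}.} Let $t_n\to\infty$. Along a subsequence, $w(t_n+t+u)-w(t_n+t)\to0$ for almost all $(t,u)\in(-\frac12,0)\times(0,1)$. Fix a $t$ for which this holds for almost all $u$. Since $\phi$ is monotone, it holds for all $u\in(0,1)$. Subtracting the cases $u=v-t$ and $u=-t$ gives $w(t_n+v)-w(t_n)\to0$ for $0\le v\le\frac12$. The sequence was arbitrary, so $\Omega_q$ and $g$ have rate $\alpha$. By iteration and monotonicity,
\begin{equation}\label{eq:potter}
|w(t+u)-w(t)|\le C+\tfrac12(\alpha-a)u\qquad(t\ge t_0,\ u\ge0).
\end{equation}
In particular, \eqref{eq:L2t} and \eqref{eq:L2w} are equivalent.

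\emph{Step 2: integrability of $J$ implies \eqref{eq:L2t}.} Suppose $J(t)<\infty$, and let $\xi=w(t+Y)-\E w(t+Y)$. Since $e^{-x}-1+x\ge\frac13\min(x^2,1)$,
\[
J(t)=\log\E e^{-\xi}\ge\tfrac16\E\min(\xi^2,1)\ge\tfrac1{24}\E\min\bigl\{(w(t+Y')-w(t+Y))^2,1\bigr\},
\]
where $Y'$ is an independent copy of $Y$. The density of $Y$ is bounded away from zero on $[1,3]$. Restrict the last expectation to $1\le Y\le2$ and $0\le Y'-Y\le1$, and integrate over $t$. This gives \eqref{eq:L2t}.

\emph{Step 3: \eqref{eq:L2w} implies integrability of $J$.} Let $N(u)$ be the norm of $w(\cdot+u)-w$ in $L^2(t_0,\infty)$. For $u,v\ge0$,
\[
N(u+v)\le N(u)+N(v),\qquad N(u)\le N(u+v)+N(v).
\]
By \eqref{eq:L2w} and the first inequality, $N$ is integrable on $[0,2]$. Averaging the second inequality over $v\in[0,1]$ shows that $N$ is bounded on $[0,1]$. Hence $N(u)\le C(1+u)$.

Now let $\xi=w(t+Y)-w(t)$. From $\log x\le x-1$ we get $J(t)\le\E(e^{-\xi}-1+\xi)\le\E[\xi^2e^{|\xi|}]$. By \eqref{eq:potter},
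\[
\int_{t_0}^\infty J(t)\,dt\le C\,\E\bigl[N(Y)^2e^{(\alpha-a)Y/2}\bigr].
\]
This is finite, because the density of $Y$ is $O(e^{-(\alpha-a)u})$ at infinity.
\end{proof}

\section{Proofs of the theorems}\label{app:B}

\begin{proof}[Proof of Theorem \ref{th:main}]
As $X\ge0$ is not constant and $p>1$, all its $L_p$-quantiles are positive. By Lemma \ref{le:kernel}(a), Lemma \ref{le:area} applies at every $t$ with $\eta=0$. Integrating $Q(t)\ge-\varrho(t_q(z_2)-t)$ gives \eqref{eq:main}.

For the Pareto distribution with index $\gamma_c$, Lemma \ref{le:rate} gives $R_c\to\lambda_c$. With a larger number in place of $\lambda_c$, the integral therefore tends to $-\infty$ as $z_2\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
By Lemma \ref{le:rate}, it is enough to show that $\limsup R_c\le e^{-m}$ forces $h$ to have rate $\alpha$. Under this hypothesis, \eqref{eq:transfer} and Lemma \ref{le:kernel}(c) give
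\[
h(t-d)\le(c+o(1))\,g(t)\qquad\text{for every }d<m .
\]
So Lemma \ref{le:limit} applies with $\mathcal I=\R$, and any pair of limits satisfies $h_\infty(t-d)\le cg_\infty(t)$. By continuity, $h_\infty(t-m)\le cg_\infty(t)$. Hence $h_\infty(t)=\K g_\infty(t)\ge c^{-1}\K h_\infty(t-m)$. By \eqref{eq:tilt}, the continuous function $v(t)=e^{\alpha t}h_\infty(t)$ satisfies
\[
v(t)\ge\E\,v(t+Y-m),\qquad t\in\R .
\]
Let $S_n$ be a random walk with steps distributed as $Y-m$. Then $v(S_n)$ is a nonnegative supermartingale, so it converges almost surely. By (E2), this is possible only if $v$ is constant. Since $v(0)=1$, every limit $h_\infty$ equals $e^{-\alpha t}$, and $h$ has rate $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sum}]
Choose $t_0$ so large that $\phi,\chi\ge z_1$ on $[t_0,\infty)$ and that $\eta(t):=\log(\K\Omega_q(t)/\Omega_p(t))$ satisfies $|\eta(t)|\le Ce^{-\delta t}$ there. This is possible by Lemma \ref{le:kernel}(c). By \eqref{eq:tilt},
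\begin{equation}\label{eq:J}
\E\phi(t+Y)-\chi(t)=J(t)-\eta(t),\qquad t\ge t_0 .
\end{equation}
Write $Q_z$ for the function $Q$ of Lemma \ref{le:area} with $z_2=z$. For fixed $t_1\ge t_0$, the restriction of $Q_z$ to $(-\infty,t_1]$ is nondecreasing in $z$ once $z>\chi(t_1)$. By monotone convergence, as $z\to\infty$,
\[
\int_{-\infty}^{t_0}Q_z\to I_0\in(-\infty,\infty],\qquad \int_{t_0}^{t_1}Q_z\to\int_{t_0}^{t_1}(J-\eta).
\]
Lemma \ref{le:area} also gives $\int_{t_1}^\infty Q_z\ge-C_0-\int_{t_0}^\infty|\eta|$. If \eqref{eq:L2} fails, then $\int_{t_0}^\infty J=\infty$ by Lemma \ref{le:gap}. As $t_1$ is arbitrary, \eqref{eq:area} shows that $I=+\infty$.

Suppose now that \eqref{eq:L2} holds. By Lemmas \ref{le:gap} and \ref{le:rate}, $J$ is integrable and \eqref{eq:rv} holds with $\gamma=\gamma_c$. The function $(\phi-z_1)_+$ vanishes on a left half-line, and it grows at most linearly by \eqref{eq:potter}. Since $Q_z(t)\le\E(\phi(t+Y)-z_1)_+$ and $\E Y^2<\infty$, the number $I_0$ is finite.

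Put $T=t_q(z)$. By \eqref{eq:inv} and \eqref{eq:shift}, for each $u\in\R$,
\[
\phi(T+u)-z\to\alpha u,\qquad\chi(T+u)-z\to\alpha(u+m).
\]
In particular, $Q_z=0$ on $[T,\infty)$ for large $z$. For $t=T-y\in[t_0,T)$, equation \eqref{eq:J} gives
\[
J(t)-\eta(t)-Q_z(t)=\E\bigl(\phi(T-y+Y)-z\bigr)_+-\bigl(\chi(T-y)-z\bigr)_+ .
\]
The right side tends to $\alpha\E(Y-y)_+-\alpha(m-y)_+$. For large $z$, its modulus is at most the integrable function $C\,\E[(1+Y)\one_{\{Y\ge y\}}]+C\one_{\{y\le m+1\}}$. Its integral over $y$ therefore tends to $\alpha\sigma^2/2$. We conclude that
\[
I=I_0+\int_{t_0}^\infty(J-\eta)-\frac{\alpha\sigma^2}2 ,
\]
which is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Lemma \ref{le:rate} shows that (c) implies (a) and (b), with the stated limits.

Assume (b), with limit $L$. For $z=\phi(t)$ and $\eta>0$, we have $t_q(z)\le t<t_q(z+\eta)$. By Lemma \ref{le:kernel}(c) and (d),
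\[
e^{-\eta}L+o(1)\le h(t)/g(t)\le L+o(1),
\]
so $h/g\to L$. If $L=0$, then $g(t+\eta)\le C_\eta h(t)=o(g(t))$, and (c) holds with $\gamma=0$ by Lemma \ref{le:rate}. If $L>0$, take $c=L$, so that $\chi-\phi\to0$. The last inequality of Lemma \ref{le:kernel}(b) gives $\chi(t-\eta)\le\phi(t)\le\chi(t+\eta)$ for large $t$. Hence $R_c\to1$ by \eqref{eq:transfer}, and (a) holds.

It remains to deduce (c) from (a). By Lemma \ref{le:rate}, we must show that $h$ has a rate in $(a,\infty]$. The limit of $R_c$ is positive by Theorem \ref{th:rigid}; call it $e^{-d}$. By \eqref{eq:transfer}, for every $\eta>0$,
\[
h(t-d+\eta)\le(c+o(1))\,g(t),\qquad h(t-d-\eta)\ge(c+o(1))\,g(t).
\]
So Lemma \ref{le:limit} applies, with $\mathcal I=\R$ when $d>0$. Any pair of limits satisfies $cg_\infty(t)=h_\infty(t-d)$ outside a countable set. Hence
\begin{equation}\label{eq:icfe}
h_\infty(t)=c^{-1}\int_0^\infty k(u)\,h_\infty(t+u-d)\,du,\qquad t\in\mathcal I .
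\end{equation}
For this equation, the set $\mathcal S$ of (E1) consists of the roots $s>a$ of $\Lambda(s)+sd=\log c$.

\emph{Case $d\le0$.} There is exactly one root $s$. By (E1), every limit has the form $h_\infty(t)=Ae^{-st}$ on $(0,\infty)$, with $A\ge0$. Suppose that $h$ does not have rate $\infty$. Then there are $\eta>0$ and $N>e^{s\eta}$ such that the set $S=\{t:h(t)\le Nh(t+\eta)\}$ is unbounded above. Any limit along a sequence in $S$ has $h_\infty(\eta)\ge1/N$, so $A>0$. Therefore, as $t\to\infty$ in $S$,
\begin{equation}\label{eq:trap}
h(t+u)/h(t+\eta)\to e^{-s(u-\eta)}\quad\text{locally uniformly in }u>0 .
\end{equation}
Taking $u=2\eta$ shows that $t+\eta\in S$ for all large $t\in S$. So every large real number can be written as $t+u$ with $t\in S$ and $u\in[\eta,2\eta]$. Then \eqref{eq:trap} shows that $h$ has rate $s$.

\emph{Case $d>0$.} There are at most two roots, and by (E1) every limit $h_\infty$ is a convex combination of the corresponding exponentials. If there is only one root, we are done. Otherwise let the roots be $s_1<s_2$, and consider the continuous function
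\[
D(t)=\log\bigl(h(t)/h(t+1)\bigr).
\]
Define $D_\infty$ from $h_\infty$ in the same way. If $h_\infty$ is a pure exponential, $D_\infty$ is the constant $s_1$ or $s_2$. If it is a proper mixture, it is strictly log-convex, and $D_\infty$ is strictly decreasing with values in $(s_1,s_2)$. In particular, all limit points of $D$ lie in $[s_1,s_2]$.

Suppose $D$ does not converge, and choose $\liminf D<s'<s''<\limsup D$. There are $t_n'<t_n$, both tending to infinity, with $D(t_n')=s'$, $D(t_n)=s''$ and $D\le s''$ on $[t_n',t_n]$. Pass to a limit along a subsequence of $t_n$. Then $D_\infty(0)=s''\in(s_1,s_2)$, so $D_\infty>s''$ on $(-\infty,0)$. On the other hand, locally uniform convergence keeps $t_n-t_n'$ away from zero. Hence $D_\infty\le s''$ immediately to the left of $0$, a contradiction.

So $D$ converges to some $s$, and every $D_\infty$ equals this constant. Thus every limit $h_\infty$ is $e^{-st}$, and $h$ has rate $s\in\{s_1,s_2\}$.
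\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
In this proof all constants depend only on $p,q,c$.

\emph{Step 1: an oscillating solution.} The function $\Psi(\zeta)=(\log c-\Lambda(\zeta))/\zeta$ is analytic near $\alpha$ and real on the real axis. By \eqref{eq:alpha},
\[
\Psi(\alpha)=m,\qquad\Psi'(\alpha)=0,\qquad\Psi''(\alpha)=-\sigma^2/\alpha .
\]
Let $T$ be large and put $\omega=\pi/T$. The function $\omega^{-1}\operatorname{Im}\Psi(\beta+i\omega)=\Psi'(\beta)+O(\omega^2)$ is analytic in $(\beta,\omega^2)$. By the implicit function theorem, there is a real $\beta=\alpha+O(\omega^2)$ for which $d:=\Psi(\beta+i\omega)$ is real. Taylor expansion gives $d=m+\sigma^2\omega^2/(2\alpha)+O(\omega^4)$. In particular, $m<d<m+1$ for large $T$, and
\begin{equation}\label{eq:d}
d=m+\frac{\pi^2\alpha\sigma^2}{2Z^2}+O(Z^{-3})\qquad\text{if }T=Z/\alpha+O(1).
\end{equation}
Since $e^{\Lambda(\zeta)+\zeta d}=c$ at $\zeta=\beta\pm i\omega$, the function $f(t)=\omega^{-1}e^{-\beta t}\sin(\omega t)$ satisfies
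\begin{equation}\label{eq:f}
c^{-1}\K f(t-d)=f(t),\qquad t\in\R .
\end{equation}

We will cut $f$ off near its zero at $T$. Fix $N\ge1$, and let $\varpi$ range over measurable weights on $[0,\infty)$ with $N^{-1}e^{au}\le\varpi(u)\le Ne^{au}$. For fixed $\eta>0$, dominated convergence gives, uniformly in $\varpi$ as $T\to\infty$,
\begin{equation}\label{eq:cut}
e^{\beta(T-\eta)}\int_0^\infty\varpi(u)f(T-\eta+u)\,du=\int_0^\infty\varpi(u)e^{-\alpha u}(\eta-u)\,du+o(1).
\end{equation}
Hence there are $\eta_0>0$ and $\eta_1\ge2$, depending on $N$ and $\alpha-a$, with the following property. For large $T$ and all such $\varpi$, the left side of \eqref{eq:cut} is negative when $\eta=\eta_0$ and is at least $1$ when $\eta=\eta_1$.

\emph{Step 2: the lower bound.} The weights $\varpi(u)=e^{-av}k(v+u)$, $v\ge m$, satisfy the above bounds with a common $N$. Take the corresponding $\eta_0$, and put $T_0=T-\eta_0$. Let $t_*=\omega^{-1}\arctan(\omega/\beta)$. Then $f$ increases on $[t_*-T,t_*]$ and decreases on $[t_*,T]$. Define
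\[
\tilde f(t)=f(\max(t,t_*))\,\one_{\{t<T_0\}} .
\]
We have $\tilde f\ge f$ on $[t_*-d,T_0)$. For $t\in[t_*,T_0]$ and $v=T_0-t+d$, equations \eqref{eq:f} and \eqref{eq:cut} give
\begin{equation}\label{eq:sub}
c^{-1}\K\tilde f(t-d)\ge f(t)-c^{-1}\int_0^\infty k(v+u)f(T_0+u)\,du>f(t).
\end{equation}

Put $A=e^{-z_1}/f(t_*)$ and $z(t)=-\log(Af(t))$ for $t\in[t_*,T_0]$. As $T\to\infty$, we have $f(t_*)\to1/(e\alpha)$ and $f(T_0)\sim\eta_0e^{-\beta T_0}$. So $z(t)$ increases from $z_1$ to $z_1+\alpha T+O(1)$. Choose $T=Z/\alpha-C$ so that this range lies in $[z_1,z_1+Z]$.

Let $X$ be any loss admitted in the definition of $V$. By \eqref{eq:inv}, $t_q$ is lower semicontinuous. So $t_q(z(t))-t$ attains its minimum over $[t_*,T_0]$, at $\hat t$ say. Rescaling $X$ does not change $R_c$, so we may assume that the minimum is $0$. Then \eqref{eq:inv} gives $\Omega_q(y)>Af(t)$ whenever $t\in[t_*,T_0]$ and $y<t$. Hence $\Omega_q\ge A\tilde f$ on $\R$. By Lemma \ref{le:kernel}(a) and \eqref{eq:sub},
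\[
c^{-1}\Omega_p(\hat t-d)\ge Ac^{-1}\K\tilde f(\hat t-d)>Af(\hat t)=e^{-z(\hat t)} .
\]
Therefore $t_p(z(\hat t))>\hat t-d=t_q(z(\hat t))-d$. This shows that $V\ge e^{-d}$, and \eqref{eq:d} gives the lower bound for every $z_1$.

\emph{Step 3: the upper bound.} Put $\beta'=\beta+\delta/2$ and
\[
\Delta(u)=c^{-1}(e^{u+d}-1)_+^a-(e^u-1)^b\one_{\{u>0\}} .
\]
This function vanishes for $u\le-d$, and
\[
\int_\R\Delta(u)e^{-\zeta u}du=B(q,\zeta-b)\bigl(c^{-1}e^{\Lambda(\zeta)+\zeta d}-1\bigr).
\]
The transform is zero at $\zeta=\beta\pm i\omega$. At $\zeta=\beta'$ it has a positive limit as $T\to\infty$, by \eqref{eq:tangent}. So, for large $T$, the function $f_1(y)=f(y)-e^{-\beta'y}$ satisfies
\begin{equation}\label{eq:margin}
\int_\R\Delta(y-t)f_1(y)\,dy\le-C^{-1}e^{-\beta't},\qquad t\in\R .
\end{equation}
As $a>b$, there is a constant $u_0\ge1$ such that the weights $\varpi(u)=e^{-av}\Delta(v+u)$, $v\ge u_0$, satisfy the bounds of Step 1 with a common $N$. Take the corresponding $\eta_1$, and put $T_1=T-\eta_1$. For large $T$ and $t\le T_1-u_0$, we obtain from \eqref{eq:cut} that
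\begin{equation}\label{eq:rest}
\int_{T_1}^\infty\Delta(y-t)f_1(y)\,dy\ge e^{a(T_1-t)}\bigl(e^{-\beta T_1}-Ce^{-\beta'T_1}\bigr)>0 .
\end{equation}
Also, for large $T$,
\begin{equation}\label{eq:f1}
\tfrac12e^{-\beta y}\le f_1(y)\le\min(y,T-y)\,e^{-\beta y},\qquad 2\le y\le T_1 .
\end{equation}

For small $A>0$, define $X$ by $\PP(\log X\in dy)=Af_1(y)\,dy$ on $[2,T_1]$, with the remaining mass at $X=0$. By \eqref{eq:f1}, $\PP(X>0)\le\E X^\delta\le CA$. Let $t'=2+d$ and $t''=T_1-u_0$, and consider $t\in[t',t'']$. Then $\Delta(y-t)=0$ for $y\le2$, so \eqref{eq:margin} and \eqref{eq:rest} give
\[
c^{-1}h(t-d)-g(t)=A\int_2^{T_1}\Delta(y-t)f_1(y)\,dy\le-C^{-1}Ae^{-\beta't}.
\]
From \eqref{eq:f1} and the inequality $1-(1-x)_+^a\le Cx^\delta$ for $x\ge0$, we also have
\begin{equation}\label{eq:gb}
C^{-1}Ae^{-\beta t}\le g(t)\le CA\min(t,T-t)e^{-\beta t},\qquad 1-n_a(t-d)\le CAe^{-\delta t}.
\end{equation}
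Consequently $g(t)\{1-n_a(t-d)\}\le CA^2e^{-\beta't}$. So there is a constant $A_*>0$ such that, for $A\le A_*$, we have $\PP(X=0)\ge\frac12$ and $c^{-1}h(t-d)\le g(t)\,n_a(t-d)$. Since $n_b\le1$, the last inequality gives $\chi(t-d)\ge\phi(t)$ on $[t',t'']$.

The function $\phi$ is continuous and strictly increasing on $[2,T_1)$. By \eqref{eq:inv}, $R_c\le e^{-d}$ on $[\phi(t'),\phi(t'')]$. Since $\frac12\le n_b\le1$, the bounds \eqref{eq:gb} provide a constant $C_1$ with
\[
\phi(t')\le C_1-\log A,\qquad\phi(t'')\ge\alpha T-C_1-\log A .
\]
Let $z_*=C_1-\log A_*$. For $z_1\ge z_*$, take $A=e^{C_1-z_1}$ and $T=(Z+2C_1)/\alpha$. Then $[z_1,z_1+Z]\subset[\phi(t'),\phi(t'')]$, so $V\le e^{-d}$. Together with \eqref{eq:d}, this proves the upper bound.
\end{proof}

\end{document}
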